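# NEAREST NEIGHBOR CLASSIFICATION WITH DEPENDENT CLASSES AND A FIXED ORDER FOR TIES

Claude

*Autonomous unpublished manuscript*

For i.i.d. training sequences, the asymptotic risk of the $k$-nearest neighbor procedure obeys the Cover–Hart inequality. Holst and Irle (2001) found that, for dependent classes, the risk can change if ties of equal distances are broken by index. We determine how large it can become. For two equiprobable classes and conditionally independent patterns, the procedure is asymptotically never worse than guessing if $k=1$, but it can be for every odd $k\ge3$. The supremum of the asymptotic risk is $2-\sqrt2=0.5857\ldots$ for every fixed order of the indices. For stationary ergodic classes and chronological order it is $(1+z^2-z^3)/2=0.5674\ldots$, where $z+z^2+z^3=1$, and no other fixed order has a smaller worst case. Both suprema are also obtained as functions of the Bayes risk.

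*AMS subject classifications.* Primary 62H30; secondary 62G20, 60G10.

*Key words and phrases.* Nearest neighbor classification, tie-breaking, Cover–Hart inequality, dependent classes, downcrossing inequality.

## 1. Introduction and model.

A pattern $X\in\mathbb R^d$ is observed, and its class $Y\in\{1,2\}$ is to be guessed. We take the two classes to be equally likely, so that a coin toss errs with probability $1/2$. Let $Q_i$ be the distribution of $X$ given $Y=i$, and put $\mu=(Q_1+Q_2)/2$ and $p_i(x)=P(Y=i\mid X=x)$. The smallest possible probability of error is the Bayes risk $R^*=\int\min(p_1,p_2)\,d\mu$. We express it through

$$\Delta=1-2R^*=\int|p_1-p_2|\,d\mu .$$

The distributions $Q_1,Q_2$ are arbitrary and unknown. The guess is based on a training sequence $(X_1,Y_1),\dots,(X_n,Y_n)$ which is independent of $(X,Y)$.

### 1.1. *Nearest neighbors and allocation rules.*

Throughout, $k=2h-1$ is odd. Given $x$, the $k$-NN procedure ranks the training patterns by their Euclidean distance from $x$. Its decision $\delta_{k,n}(x)$ is the majority class among the first $k$. Equivalently, it is the class which first occurs $h$ times in the ranking.

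Patterns at equal distance need an additional rule. A *fixed allocation rule* is a sequence $\sigma=(\sigma_n)$ of nonrandom permutations of $\{1,\dots,n\}$. Tied patterns are ranked as their indices appear in the list $\sigma_n(1),\dots,\sigma_n(n)$. The usual choices are $\sigma_n(r)=r$ and $\sigma_n(r)=n+1-r$, which prefer the earliest and the latest observation. We call these two rules *chronological*.

DEFINITION 1.1. For a given allocation rule, the risk is $R(\delta_{k,n})=P(\delta_{k,n}(X)\ne Y)$.

### 1.2. *The Cover–Hart inequality.*

Let $m_k(p)$ be the probability of at least $h$ successes in $k$ independent trials with success probability $p$. The following result is due to Cover and Hart (1967) and, for arbitrary distributions, to Stone (1977) and Devroye (1981); see Devroye, Györfi and Lugosi (1996), Chapter 5.

THEOREM 1.1. *If the training pairs are independent copies of $(X,Y)$, then for every fixed allocation rule*

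$$\lim_{n\to\infty}R(\delta_{k,n})=\int\bigl(p_1m_k(p_2)+p_2m_k(p_1)\bigr)\,d\mu\le 2R^*(1-R^*)=\frac12-\frac{\Delta^2}2 .$$

### 1.3. *Dependent classes.*

We use the conditionally independent model of Holst and Irle (2001), with identically distributed classes.

*Balanced model.*

(a) $P(Y_t=2)=1/2$ for every $t$.

(b) Given $(Y_t)_{t\ge1}$, the patterns are independent and $X_t$ has distribution $Q_{Y_t}$.

(c) The relative frequency of class 2 among $Y_1,\dots,Y_n$ tends to $1/2$ in probability.

A balanced model is called *stationary* if $(Y_t)$ is stationary and ergodic.

Holst and Irle showed that the limit in Theorem 1.1 persists under (b) and (c) if the patterns have Lebesgue densities, or if they are discrete and ties are broken at random. For $k=1$, chronological rules and a two-state Markov chain of classes, they computed the limit and found it to be different. This raises the question of what takes the place of the Cover–Hart inequality, and whether some other fixed order would be safer.

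DEFINITION 1.2. Let $W_{\rm bal}(\sigma,\Delta)$ be the supremum of $\limsup_nR(\delta_{k,n})$ over all odd $k$ and all balanced models with $1-2R^*=\Delta$. Let $W_{\rm st}(\sigma,\Delta)$ be the same supremum over stationary models.

Put $\Delta_0=(\sqrt5-1)/2$ and

$$R_{\rm bal}(\Delta)=\frac12+\frac{\Delta(1-\Delta)}{2(1+\Delta)},\qquad R_{\rm st}(\Delta)=\frac12+\frac\Delta4\,g(\Delta),$$

where

$$g(\Delta)=\begin{cases}\left(\dfrac{2-\sqrt{2+\Delta}}{\sqrt{2+\Delta}-1}\right)^2,&0\le\Delta\le\Delta_0,\\[2ex] 1-\Delta,&\Delta_0\le\Delta\le1.\end{cases}$$

Theorems 3.1, 3.2 and 4.1 show that, for $0<\Delta<1$ and every fixed allocation rule $\sigma$,

$$W_{\rm bal}(\sigma,\Delta)=R_{\rm bal}(\Delta),\qquad W_{\rm st}(\sigma,\Delta)\ge R_{\rm st}(\Delta),$$

*with equality in the second relation for both chronological rules.* The maxima over $\Delta$ are the two constants of the abstract.

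Thus the procedure can be worse than a coin toss whenever $0<R^*<1/2$. This occurs for each odd $k\ge3$ and never for $k=1$. For stationary classes, the chronological rules are nevertheless minimax among fixed rules.

We know of no earlier work on these worst cases. Ryabko (2006) treats conditionally independent patterns when $R^*=0$, and Dasgupta and So (2024) obtain online consistency for broad classes of dependent patterns, again without label noise. Christensen, Irle and Willert (2015) study classification in hidden Markov models with the help of preceding observations. For i.i.d. data, tie-breaking is examined by Devroye, Györfi, Krzyżak and Lugosi (1994) and Cesari and Colomboni (2020). Bleakley and Ramdas (2026) show that the 1-NN procedure can be worse than guessing with one training pattern per class, which is a small-sample effect.

Two earlier ideas enter our proofs. The stationary upper bound is modeled on the inequality of Ivanov (1996), by which the averages of a nonnegative stationary sequence downcross $[a,b]$ at least $j$ times with probability at most $(a/b)^j$; see also Collet and Eckmann (1997). We need a version for one crossing and random windows, and prove it in Lemma 3.2. The examples split a class frequency, keeping its mean, so that it just crosses a threshold. This device is familiar from martingale crossing inequalities [Dubins (1962)] and Bayesian persuasion [Kamenica and Gentzkow (2011)].

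## 2. Reduction to the atoms.

Let $\nu_n(x)=P(\delta_{k,n}(x)=2)$. Since $\int p_1\,d\mu=\int p_2\,d\mu=1/2$,

$$R(\delta_{k,n})=\frac12+\int(p_1-p_2)\Bigl(\nu_n-\frac12\Bigr)\,d\mu .\tag{2.1}$$

We first show that allocation matters only at the atoms of $\mu$. For Lebesgue densities this is contained in Theorem 2.1 of Holst and Irle (2001).

Write $K(x,r)$ for the closed ball. We use the differentiation theorem: for bounded measurable $f$, the $\mu$-average of $f$ over $K(x,r)$ tends to $f(x)$ as $r\downarrow0$, for $\mu$-almost all $x$ [Mattila (1995), Chapter 2].

LEMMA 2.1. *In a balanced model with any allocation rule, $\nu_n(x)\to m_k(p_2(x))$ for $\mu$-almost all $x$ with $\mu(\{x\})=0$.*

PROOF. Let $\tilde\mu$ be the image of $\mu$ under $\iota(x)=(x,\|x\|^2)$, and put $E_{-1}=\emptyset$. For $j=0,\dots,d+1$, form $E_j$ by adding to $E_{j-1}$ all $j$-dimensional affine subspaces $A\subset\mathbb R^{d+1}$ with $\tilde\mu(A\setminus E_{j-1})>0$. By induction, every affine subspace of dimension less than $j$ is null outside $E_{j-1}$. The sets $A\setminus E_{j-1}$ are therefore disjoint up to null sets, and only countably many are added. Also $\tilde\mu(E_{d+1})=1$.

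Hence almost every $x$ belongs to, and is a density point of, one of the sets $D=\iota^{-1}(A\setminus E_{j-1})$. A sphere of positive radius about $x$ is the preimage of a hyperplane not containing $\iota(x)$. This hyperplane meets $A$ in dimension less than $j$, so the sphere meets $D$ in a null set. With $F(r)=\mu(K(x,r))$, we obtain

$$F(r-)/F(r)\to1\qquad\text{as }r\downarrow0 .$$

Fix such an $x$ in the support of $\mu$, with $\mu(\{x\})=0$ and $Q_i(K(x,r))/F(r)\to2p_i(x)$. For $0<s<n$, let $K_n(s)$ be the smallest closed ball about $x$ of mass at least $s/n$. Its radius is positive and tends to 0, so $n\mu(K_n(s))\to s$. By (b), (c) and the Poisson limit theorem, the counts

$$s\mapsto|\{t\le n:Y_t=i,\ X_t\in K_n(s)\}|,\qquad i=1,2,$$

converge in their finite-dimensional distributions to independent Poisson processes with intensities $p_1(x)$ and $p_2(x)$.

If a ball about $x$ contains at least $h$ patterns of class $i$ and fewer than $h$ of the other class, the decision is $i$ under every allocation. Process $i$ is the first to have $h$ points with probability $m_k(p_i(x))$. Taking $s$ in long and fine finite grids gives $\liminf P(\delta_{k,n}(x)=i)\ge m_k(p_i(x))$. These two bounds add up to 1. □

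At an atom, the decision is the outcome of a race. Let $q=(q_1,q_2)\in[0,1]^2$, and let $\eta=(\eta_r)$ be a finite or infinite random sequence of classes. Given $\eta$, mark its terms independently, term $r$ with probability $q_{\eta_r}$. The class which first collects $h$ marks *wins the $q$-race*.

Let $\varphi_q(\eta)$ be the unconditional probability that class 2 wins. It increases with $q_2$ and decreases with $q_1$. As $k$ marks decide the race, Markov's inequality gives, for $q_1,q_2>0$,

$$P(\text{the race is undecided after }L\text{ terms})\le\frac{k}{L\min(q_1,q_2)} .\tag{2.2}$$

Put $q(x)=(Q_1(\{x\}),Q_2(\{x\}))$ and $\eta^{(n)}=(Y_{\sigma_n(1)},\dots,Y_{\sigma_n(n)})$. At an atom, $q(x)$ is proportional to $(p_1(x),p_2(x))$.

LEMMA 2.2. *In a balanced model, $\nu_n(x)=\varphi_{q(x)}(\eta^{(n)})+o(1)$ at every atom $x$.*

PROOF. Mark term $r$ if $X_{\sigma_n(r)}=x$. By (b), this is the $q(x)$-race. By (c), there are at least $k$ marks with probability tending to 1, and then the decision is the winner. □

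## 3. Upper bounds for the risk.

We begin with balanced models, where each pattern can be treated separately.

THEOREM 3.1. *Consider a balanced model and any fixed allocation rule. Then:*

(i) $\limsup_nR(\delta_{1,n})\le1/2$.

(ii) *For every odd $k$,* $\ \limsup_nR(\delta_{k,n})\le R_{\rm bal}(\Delta)\le2-\sqrt2$.

PROOF. We claim that, for almost all $x$ with $p_1(x)>p_2(x)$,

$$\limsup_n\nu_n(x)\le\frac12\Bigl(1+\frac{p_2(x)}{p_1(x)}\Bigr),\tag{3.1}$$

and that the right side may be replaced by $1/2$ if $k=1$. Outside the atoms this follows from Lemma 2.1. At an atom put $q=q(x)$. The case $q_2=0$ is trivial, so let $q_1>q_2>0$.

If $k=1$, raise $q_2$ to $q_1$. The marks then become independent of the classes, and (a) gives $\varphi_q(\eta^{(n)})\le1/2$.

For general $k$, extend $\eta^{(n)}$ by fair coin tosses to an infinite sequence $\eta$. This can only increase $\varphi_q$. Generate the marks from two independent Bernoulli sequences, independent of $\eta$: the $j$th occurrence of class $i$ is marked if trial $j$ of sequence $i$ succeeds. Let $G_i$ be the time of the $h$th success in sequence $i$.

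The duration $\tau$ of the race is at most $T=G_1+G_2$, and $T$ is independent of $\eta$. The event $\{\tau\ge r\}$ depends only on $\eta$ and the marks before $r$. Counting the marks of class 2 up to $\tau$, we obtain

$$h\,\varphi_q(\eta)\le q_2\sum_{r\ge1}P(\tau\ge r,\ \eta_r=2)\le\frac{q_2}2\sum_{r\ge1}P(T\ge r)=\frac{q_2}2\Bigl(\frac h{q_1}+\frac h{q_2}\Bigr).$$

This proves the claim. The same holds with the classes interchanged, so (2.1) and Fatou's lemma give (i). With $D=|p_1-p_2|$ they also give

$$\limsup_nR(\delta_{k,n})\le\frac12+\frac12\int\frac{D(1-D)}{1+D}\,d\mu .$$

The integrand equals $3-(1+D)-2/(1+D)$. It is concave in $D$, with maximum $3-2\sqrt2$ at $D=\sqrt2-1$. Jensen's inequality yields (ii). □

### 3.1. *Stationary models with chronological allocation.*

Under stationarity, a pattern favoring class 1 and a pattern favoring class 2 cannot in general both be misclassified as often as (3.1) permits. The resulting optimization problem is solved first. For $0\le u,v<1$ put

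$$\ell(u,v)=\frac1{1-u}+\frac1{1-v}-1 .$$

LEMMA 3.1. (i) *For $0<\Delta\le1$, the maximum of $v(1+u)$ subject to $\ell(u,v)=1/\Delta$ is $g(\Delta)$.*

(ii) *The function $\Gamma(\ell)=g(1/\ell)$ is increasing and concave on $[1,\infty)$.*

(iii) *The maximum of $R_{\rm st}$ is $(1+z^2-z^3)/2$, where $z=0.5436\ldots$ is the real root of $z+z^2+z^3=1$.*

PROOF. (i) The constraint is parametrized by $a\in[\Delta,1]$ through

$$u=\frac{a-\Delta}a,\qquad v=\frac{1-a}{1-a+\Delta},\qquad v(1+u)=\frac{(1-a)(2a-\Delta)}{a(1-a+\Delta)} .\tag{3.2}$$

The logarithmic derivative of the last expression has the sign of $2+\Delta-(1+a)^2$. The maximum is thus at $a=\max(\Delta,\sqrt{2+\Delta}-1)$, where the value is $g(\Delta)$.

(ii) For $\ell\le1/\Delta_0$ we have $\Gamma'(\ell)=\ell^{-2}$. For $\ell\ge1/\Delta_0$,

$$\Gamma'(\ell)=\frac{(w^2-2)^2(2-w)}{w(w-1)^3},\qquad w=\sqrt{2+1/\ell}\in(\sqrt2,\,1+\Delta_0].$$

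Both expressions equal $\Delta_0^2$ at the junction. Since $w^2-2\le w-1$, the logarithmic derivative of the second with respect to $w$ is

$$\frac{4w}{w^2-2}-\frac3{w-1}-\frac1{2-w}-\frac1w>4-2.62-0.71>0 .$$

As $w$ decreases in $\ell$, the derivative $\Gamma'$ is positive and decreasing.

(iii) $R_{\rm st}$ decreases on $[\Delta_0,1]$. For $0<\Delta\le\Delta_0$ put $z=\sqrt{2+\Delta}-1\in(\sqrt2-1,\Delta_0]$. Then

$$\Delta g(\Delta)=\frac{(z^2+2z-1)(1-z)^2}{z^2}.$$

Its logarithmic derivative has the sign of $1-z-z^2-z^3$, and its value at the root is $2z^2(1-z)$. □

THEOREM 3.2. *Consider a stationary model and a chronological rule. For every odd $k$ the risk converges, and*

$$\lim_{n\to\infty}R(\delta_{k,n})\le R_{\rm st}(\Delta)\le\frac{1+z^2-z^3}2=0.5674\ldots$$

PROOF. Extend $(Y_t)$ to a two-sided stationary sequence. Its time reversal is also stationary and ergodic, so it suffices to treat $\sigma_n(r)=r$. By Lemmas 2.1 and 2.2, $\nu(x)=\lim\nu_n(x)$ exists almost everywhere, and the risk converges. At an atom, $\nu(x)=\varphi_{q(x)}(Y_1,Y_2,\dots)$. We may assume $\Delta>0$.

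Let $A_i(q)$ be the event that class $i$ wins the $q$-race on $Y_1,Y_2,\dots$. Both classes occur infinitely often, so the race is almost surely decided if $q\ne0$. Put $P_i=P(\,\cdot\mid Y_0=i)$.

*Step 1: one race.* Let $q_1>0$, and mark all terms of the two-sided sequence. Let $C_j$ be the number of marked 2's between the $(j-1)$th and the $j$th marked 1 after time 0, with time 0 serving as the zeroth.

The marked sequence after time 0 has the same law under $P_1$ as under conditioning on the event $M$ that time 0 carries a marked 1. We use two standard facts on returns to an event $M$ which almost surely recurs. The shift to the first return preserves $P(\,\cdot\mid M)$, and under this measure the mean number of occurrences of an event $M'$ per return is $P(M')/P(M)$ [the cycle form of the formula of Kac (1947)].

Thus $(C_j)$ is stationary under $P_1$, with mean $q_2/q_1$. Since $A_2(q)=\{C_1+\dots+C_h\ge h\}$, Markov's inequality gives

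$$P_1(A_2(q))\le q_2/q_1 .\tag{3.3}$$

*Step 2: two races.* We show that, if $q_1\ge q_1'$, $q_1>0$ and $q_2'>0$, then

$$P_1(A_2(q))-P_1(A_2(q'))\le\frac{q_2\,q_1'}{q_1\,q_2'} .\tag{3.4}$$

The left side is nonpositive if $q_1'=0$ or $q_2\le q_2'$. Otherwise $s_i=q_i'/q_i\in(0,1]$, and we obtain the $q'$-marks by retaining each $q$-mark of class $i$ independently with probability $s_i$.

Let $B_j$ indicate that the $j$th marked 1 is retained, and let $e(1)$ be the position of the $h$th one in $B_1,B_2,\dots$. Let $G$ be the rank of the $h$th retained 2 among the marked 2's. Then $(C_j)$, $(B_j)$ and $G$ are independent, $EG=h/s_2$, and

$$A_1(q')=\{C_1+\dots+C_{e(1)}\le G-1\}.$$

The left side of (3.4) is at most $P_1(A_2(q)\cap A_1(q'))$. Conditioning on $G$ and applying Lemma 3.2 below, we bound this by

$$\frac1h\,E_1\bigl[(C_1+\dots+C_h)\,1_{A_1(q')}\bigr]\le\frac{s_1\,EG}h=\frac{s_1}{s_2},$$

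which is (3.4).

*Step 3: two patterns.* Let $p_1(x)>p_2(x)$ and $p_2(x')>p_1(x')$, and put $u=p_2(x)/p_1(x)$ and $v=p_1(x')/p_2(x')$. We claim that, outside null sets,

$$2\bigl(\nu(x)-\nu(x')\bigr)\le\max(u,v)+uv .\tag{3.5}$$

If $x$ is not an atom, then $\nu(x)\le1/2$, while $\nu(x')\ge(1-v)/2$ by (3.1) with the classes interchanged. The case where $x'$ is not an atom is symmetric. For two atoms put $q=q(x)$ and $q'=q(x')$. The left side of (3.5) is then

$$\bigl[P_1(A_2(q))-P_1(A_2(q'))\bigr]+\bigl[P_2(A_1(q'))-P_2(A_1(q))\bigr].$$

If $q_1\ge q_1'$, the first bracket is at most $uv$ by (3.4). The second is at most $v$ by (3.3) with the classes interchanged. If $q_1<q_1'$, then $q_2<q_1<q_1'<q_2'$. We may then interchange both the classes and the two races, which bounds the second bracket by $uv$ and the first by $u$. This proves (3.5).

*Step 4: integration.* Draw $x$ and $x'$ independently from the $\mu$-densities $2(p_1-p_2)^+/\Delta$ and $2(p_2-p_1)^+/\Delta$. Then

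$$E\,\ell(u,v)=E\frac1{1-u}+E\frac v{1-v}=\frac2\Delta\int_{\{p_1\ne p_2\}}p_1\,d\mu\le\frac1\Delta .$$

By Lemma 3.1(i) and the symmetry of $\ell$, the right side of (3.5) is at most $\Gamma(\ell(u,v))$. Now (2.1), Lemma 3.1(ii) and Jensen's inequality give

$$\lim_nR(\delta_{k,n})=\frac12+\frac\Delta2E\bigl(\nu(x)-\nu(x')\bigr)\le\frac12+\frac\Delta4\,\Gamma(1/\Delta)=R_{\rm st}(\Delta).$$

The numerical bound is Lemma 3.1(iii). □

It remains to prove the inequality used in Step 2.

LEMMA 3.2. *Let $(C_j,B_j)_{j\ge1}$ be stationary, with $C_j\ge0$, $B_j\in\{0,1\}$ and almost surely infinitely many $B_j$ equal to 1. Let $e(j)$ be the index at which the $h$th one in $B_j,B_{j+1},\dots$ occurs. Then for $c\ge0$,*

$$E\bigl[(C_1+\dots+C_h)\,1\{C_1+\dots+C_{e(1)}\le c\}\bigr]\le c\,P(B_1=1).$$

PROOF. Put $S=\{j\ge1:C_j+\dots+C_{e(j)}\le c\}$. Let $b_1<b_2<\cdots$ be the indices of the ones, with $b_l=0$ for $l\le0$, and let $N(t)$ be the number of ones strictly before $t$.

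For $l\ge1$, let $I_l$ be the part of $(b_{l-h},b_l]$ from its first element of $S$ onward. If there is no such element, let $I_l$ be empty. Every $j>b_{l-h}$ satisfies $e(j)\ge b_l$, so

$$\sum_{t\in I_l}C_t\le c .$$

Fix $t$ such that $S\cap(t-h,t]$ is nonempty, and let $j$ be its largest element. This set has at most $h-(t-j)$ elements. On the other hand, $t\in I_l$ whenever $b_{l-h}<j$ and $b_l\ge t$, that is, whenever

$$N(t)<l\le N(j)+h .$$

There are at least $h-(t-j)$ such $l$, since $N(t)-N(j)\le t-j$. So each $t$ lies in at least $|S\cap(t-h,t]|$ of the sets $I_l$ with $l\le N(t)+h$. Consequently

$$\sum_{j\in S,\ j\le n}(C_j+\dots+C_{j+h-1})\le\sum_{t<n+h}C_t\,|S\cap(t-h,t]|\le c\,\bigl(N(n+h)+h\bigr).$$

Take expectations, divide by $n$ and let $n\to\infty$. □

## 4. Models approaching the bounds.

We now show that no choice of a fixed order improves the bounds of Section 3.

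THEOREM 4.1. *Let $\sigma$ be a fixed allocation rule, $0<\Delta<1$ and $\varepsilon>0$. There are models with $1-2R^*=\Delta$ and finitely supported $Q_1,Q_2$, as follows:*

(i) *for every sufficiently large odd $k$, a balanced model with* $\limsup_nR(\delta_{k,n})>R_{\rm bal}(\Delta)-\varepsilon$;

(ii) *for every sufficiently large odd $k$, a stationary model with* $\limsup_nR(\delta_{k,n})>R_{\rm st}(\Delta)-\varepsilon$;

(iii) *for every odd $k\ge3$, a stationary model with* $\limsup_nR(\delta_{k,n})>1/2$;

(iv) *a stationary model with* $\limsup_nR(\delta_{1,n})>1/2-\varepsilon$.

The models have one frequent pattern and many rare ones. The frequent pattern sees the class frequency $\Theta$ in a short stretch of the training sequence, and the rare patterns see the frequency $\Theta'$ in a long one. For $\Delta<a<1$ put

$$q=(a,\,a-\Delta),\qquad q'=(1-a,\,1-a+\Delta),\qquad H_q(\theta)=m_k\Bigl(\frac{\theta q_2}{(1-\theta)q_1+\theta q_2}\Bigr).$$

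Here $H_q(\theta)$ is the probability that class 2 wins the $q$-race on i.i.d. classes with $P(\eta_r=2)=\theta$. It is unchanged when $q$ is rescaled.

LEMMA 4.1. *Let $\Theta,\Theta'$ have mean $1/2$ and finitely many values in $[0,1]$. For every fixed allocation rule, odd $k$ and $\varepsilon>0$, there is a balanced model with finitely supported $Q_1,Q_2$ and $1-2R^*=\Delta$ such that*

$$\limsup_nR(\delta_{k,n})\ge\frac12+\frac\Delta2\,\Lambda-3\varepsilon,\qquad\Lambda=EH_q(\Theta)-EH_{q'}(\Theta').$$

*If $E(\Theta\mid\Theta')=\Theta'$, the model can be chosen stationary.*

PROOF. For an integer $J$ to be chosen, take distinct points $x_0,\dots,x_J$ with $q(x_0)=q$ and $q(x_j)=q'/J$ for $j\ge1$. This defines $Q_1,Q_2$ with $1-2R^*=\Delta$. By (2.1) and Lemma 2.2, it suffices to find classes such that, for infinitely many $n$,

$$\varphi_q(\eta^{(n)})\ge EH_q(\Theta)-3\varepsilon,\qquad\varphi_{q'/J}(\eta^{(n)})\le EH_{q'}(\Theta')+3\varepsilon .\tag{4.1}$$

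By (2.2) there is an integer $L$, independent of $J$, such that the first race is decided within $L$ terms and the second within $LJ$ terms, each with probability at least $1-\varepsilon$.

Write $\psi_q(\theta_1,\dots,\theta_l)$ for the value of $\varphi_q$ on $l$ independent classes with $P(\eta_r=2)=\theta_r$. Each term yields a marked 1, a marked 2 or no mark. Coupling these outcomes term by term gives, for any $q$,

$$|\psi_q(\theta)-\psi_q(\tilde\theta)|\le\max(q_1,q_2)\sum_r|\theta_r-\tilde\theta_r| .\tag{4.2}$$

*The balanced case.* Take $J\ge L/\varepsilon$. Given $(\Theta,\Theta')$, let $\eta_1,\dots,\eta_{LJ}$ be independent, with parameter $\Theta$ for $r\le L$ and $\Theta'$ for $r>L$. By (4.2) and the choice of $L$, (4.1) holds whenever $\eta^{(n)}$ begins with these terms.

Choose $LJ\le n_1<n_2<\cdots$ so that, for each $r\le LJ$, the index $\sigma_{n_i}(r)$ is either constant in $i$ or tends to infinity. After thinning the subsequence, the nonconstant indices at stage $i$ exceed $2^i$, all constant indices and all indices from earlier stages. We can then consistently set $Y_{\sigma_{n_i}(r)}=\eta_r$ for all $i$ and $r\le LJ$. Let the other $Y_t$ be independent fair coin tosses. The prescribed indices have density zero, so (a) and (c) hold.

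*The stationary case.* Let $U,V$ be independent and uniform on $\mathbb T=\mathbb R/\mathbb Z$. Generate $\Theta'$ from $V$, and then $\Theta$ from its conditional law by means of $U$. In this way

$$\Theta=f(U,V),\qquad\Theta'=\int_{\mathbb T}f(y,V)\,dy$$

for a measurable $f\colon\mathbb T^2\to[0,1]$. Given $(U,V)$, let the classes be independent with

$$P(Y_t=2\mid U,V)=f(U+t\alpha,\,V+t\beta).$$

If $1,\alpha,\beta$ are rationally independent, $(Y_t)$ is a factor of the product of an ergodic rotation and a Bernoulli shift. It is then stationary and ergodic, and (a) holds. We have to choose $\alpha$ and $\beta$.

Take an integer $N$ such that translation by at most $1/N$ in each coordinate changes $f$ by at most $\varepsilon/L$ in $L^1(\mathbb T^2)$. Then take $J$ with

$$(1+L)\sqrt{L/J}\le\varepsilon N^{-L}/2 .$$

For $n\ge LJ$ write $t_r=\sigma_n(r)$. Let $T_n(l)$ be the set of $\gamma\in\mathbb T$ for which $t_1\gamma,\dots,t_l\gamma$ all lie within $1/N$ of 0. This set has measure at least $N^{-l}$, by Dirichlet's box argument. Indeed, divide $\mathbb T^l$ into $N^l$ equal cubes. One of them has a preimage of measure at least $N^{-l}$ under $\gamma\mapsto(t_r\gamma)_{r\le l}$, and a translate of this preimage lies in $T_n(l)$.

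Suppose that $\alpha\in T_n(L)$ and $\beta\in T_n(LJ)$. By (4.2) and the choices of $L$ and $N$,

$$\varphi_q(\eta^{(n)})\ge EH_q(\Theta)-2\varepsilon,\qquad\varphi_{q'/J}(\eta^{(n)})\le E\psi_{q'/J}(\theta_1,\dots,\theta_{LJ})+2\varepsilon,$$

where $\theta_r=f(U+t_r\alpha,V)$. Put $D_r=\sum_{s\le r}(\theta_s-\Theta')$. Lemma 4.2 below bounds the last expectation by $EH_{q'}(\Theta')+\rho_n(\alpha)$, with

$$\rho_n(\alpha)=E\Bigl(\frac{|D_{LJ}|}J+\frac1{J^2}\sum_{r<LJ}|D_r|\Bigr).$$

For uniformly distributed $\alpha$, the variables $U+t_r\alpha$ are uniform and pairwise independent, because the integers $t_r$ are distinct. Conditioning on $V$ gives $\int E|D_r|\,d\alpha\le\sqrt r$, and hence

$$\int\rho_n(\alpha)\,d\alpha\le(1+L)\sqrt{L/J}\le\varepsilon N^{-L}/2 .$$

So $\{\rho_n>\varepsilon\}$ has measure at most $N^{-L}/2$. For each $n\ge LJ$, therefore, (4.1) holds on a set of pairs $(\alpha,\beta)$ of measure at least $N^{-L-LJ}/2$. This bound does not depend on $n$. The pairs lying in infinitely many of these sets thus have positive measure, and among them is one with $1,\alpha,\beta$ rationally independent. □

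The averaging estimate used above is the following.

LEMMA 4.2. *For numbers $\theta_1,\dots,\theta_l,\bar\theta\in[0,1]$ and $D_r=\sum_{s\le r}(\theta_s-\bar\theta)$,*

$$\psi_{q'/J}(\theta_1,\dots,\theta_l)\le H_{q'}(\bar\theta)+\frac{|D_l|}J+\frac1{J^2}\sum_{r<l}|D_r| .$$

PROOF. Let $w(i,j)$ be the probability that class 2 wins when classes 1 and 2 have $i$ and $j$ marks and all further classes are i.i.d. with parameter $\bar\theta$. Thus $w(0,0)=H_{q'}(\bar\theta)$. For $i,j<h$, the differences

$$w^+=w(i,j+1)-w(i,j),\qquad w^-=w(i,j)-w(i+1,j)$$

are nonnegative and satisfy $\bar\theta q_2'w^+=(1-\bar\theta)q_1'w^-$. Put $\chi=q_2'w^++q_1'w^-\in[0,1]$, and $\chi=0$ once the race is decided. A term with parameter $\theta_r$ changes $w$ by $(\theta_r-\bar\theta)\chi/J$ in conditional mean.

Let $S_r$ be the score after $r$ terms, stopped at the decision, and let $c_r=E\chi(S_{r-1})$. Then

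$$\psi_{q'/J}(\theta_1,\dots,\theta_l)\le Ew(S_l)=H_{q'}(\bar\theta)+\frac1J\sum_{r\le l}(\theta_r-\bar\theta)c_r .$$

We have $0\le c_r\le1$ and $|c_{r+1}-c_r|\le P(S_r\ne S_{r-1})\le1/J$. Summation by parts completes the proof. □

PROOF OF THEOREM 4.1. We apply Lemma 4.1. The ratios $u=q_2/q_1$ and $v=q_1'/q_2'$ are those of (3.2). Always $H_q(0)=0$ and $H_q(1)=1$. As $k\to\infty$,

$$H_q(\lambda)\to1\quad\text{if }\lambda>\frac1{1+u},\qquad H_{q'}(\lambda')\to0\quad\text{if }\lambda'<\frac v{1+v} .\tag{4.3}$$

Let $0<\lambda'<1/2<\lambda\le1$ satisfy these conditions. In (i)–(iii), let $\Theta'$ equal $\lambda'$ with probability $1/(2(1-\lambda'))$ and 1 otherwise.

(i) Let $\Theta$ equal $\lambda$ with probability $1/(2\lambda)$ and 0 otherwise. As $k\to\infty$,

$$\Lambda\to\frac1{2\lambda}+\frac1{2(1-\lambda')}-1 .$$

This tends to $(u+v)/2$ as $\lambda,\lambda'$ approach the thresholds in (4.3). The choice $a=(1+\Delta)/2$ gives $u=v=(1-\Delta)/(1+\Delta)$, as required.

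(ii) On $\{\Theta'=1\}$ let $\Theta=1$. On $\{\Theta'=\lambda'\}$ let $\Theta$ equal $\lambda$ with conditional probability $\lambda'/\lambda$ and 0 otherwise. Then $E(\Theta\mid\Theta')=\Theta'$, and

$$\Lambda=\frac1{2(1-\lambda')}\Bigl(\frac{\lambda'}\lambda H_q(\lambda)-H_{q'}(\lambda')\Bigr).\tag{4.4}$$

Letting $k\to\infty$ and then approaching the thresholds, we obtain $v(1+u)/2$. By Lemma 3.1(i), its supremum over $a\in(\Delta,1)$ is $g(\Delta)/2$.

(iii) Take $\lambda=1$ in (4.4). As $\lambda'\downarrow0$ we have $H_{q'}(\lambda')=O((\lambda')^h)$. Since $h\ge2$, it follows that $\Lambda>0$ for small $\lambda'$.

(iv) Take $\Theta=\Theta'$ uniform on $\{0,1\}$, so that $\Lambda=0$. □

EXAMPLE. Let $R^*=0.3$, $q=(0.55,0.15)$ and $q'=(0.45,0.85)$, and take $\lambda=4/5$ and $\lambda'=1/3$ in (ii). For a chronological rule, the classes may be pictured as follows. A quarter of the time is spent in very long runs of class 2. The rest alternates between shorter stretches containing no 2's and stretches containing 80% of 2's, with an average of one third.

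For large $k$, the frequent pattern, which favors class 1, is assigned to class 2 with probability near $9/16$. A rare pattern, which favors class 2, is assigned to class 1 with probability near $3/4$. The risk is thus near $0.5625$. Theorem 3.2 gives the bound $0.5674$, while the Cover–Hart bound is $0.42$.

### 4.1. *Markov classes and random allocation.*

For chronological rules, the stationary examples can be taken to be ergodic Markov chains of finite order. First flip each class independently with a small probability, so that all words have positive probability. Then pass to the stationary chain of order $LJ$ with the same law of $LJ+1$ consecutive classes. By the choice of $L$, the asymptotic risk changes by $O(\varepsilon)$.

A bounded amount of randomization does not improve on $R_{\rm st}$. Suppose that $\sigma_n$ is drawn, independently of the data, from at most $K$ permutations, with $K$ fixed. In the stationary case of Lemma 4.1, impose the conditions on $\alpha$ and $\beta$ for all $K$ permutations at once. The measure $N^{-l}$ becomes $N^{-Kl}$, the $K$ functions $\rho_n$ are added, and a larger $J$ completes the proof.

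An arbitrarily slowly growing amount is enough. Rank the first $l_n\le n$ indices first, in uniformly random order, where $l_n\to\infty$. By (c), any fixed number of leading terms of $\eta^{(n)}$ converge in law to fair coin tosses. Lemmas 2.1 and 2.2 together with (2.2) then give the limit of Theorem 1.1 in every balanced model.

The upper bounds of Section 3 hold for each odd $k$, but we have shown $R_{\rm bal}$ and $R_{\rm st}$ to be sharp only as $k\to\infty$, with models depending on $k$. We have not determined the exact worst case for a fixed $k\ge3$, for unequal class probabilities or for more than two classes.

## REFERENCES

BLEAKLEY, K. and RAMDAS, A. (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.

CESARI, T. and COLOMBONI, R. (2020). A nearest neighbor characterization of Lebesgue points in metric measure spaces. arXiv:2007.03937.

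CHRISTENSEN, S., IRLE, A. and WILLERT, L. (2015). Classification error in multiclass discrimination from Markov data. arXiv:1509.06673.

COLLET, P. and ECKMANN, J.-P. (1997). Oscillations of observables in 1-dimensional lattice systems. *Math. Phys. Electron. J.* **3** Paper 3.

COVER, T. M. and HART, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13** 21–27.

DASGUPTA, S. and SO, G. (2024). Online consistency of the nearest neighbor rule. arXiv:2410.23644.

DEVROYE, L. (1981). On the inequality of Cover and Hart in nearest neighbor discrimination. *IEEE Trans. Pattern Anal. Mach. Intelligence* **3** 75–78.

DEVROYE, L., GYÖRFI, L., KRZYŻAK, A. and LUGOSI, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates. *Ann. Statist.* **22** 1371–1385.

DEVROYE, L., GYÖRFI, L. and LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

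DUBINS, L. E. (1962). Rises and upcrossings of nonnegative martingales. *Illinois J. Math.* **6** 226–241.

HOLST, M. and IRLE, A. (2001). Nearest neighbor classification with dependent training sequences. *Ann. Statist.* **29** 1424–1442.

IVANOV, V. V. (1996). Geometric properties of monotone functions and probabilities of random fluctuations. *Siberian Math. J.* **37** 102–129.

KAC, M. (1947). On the notion of recurrence in discrete stochastic processes. *Bull. Amer. Math. Soc.* **53** 1002–1010.

KAMENICA, E. and GENTZKOW, M. (2011). Bayesian persuasion. *Amer. Econ. Rev.* **101** 2590–2615.

MATTILA, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press.

RYABKO, D. (2006). Pattern recognition for conditionally independent data. *J. Mach. Learn. Res.* **7** 645–664.

STONE, C. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.
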